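# Nearly Optimal Feedback Systems with Analogue Sawtooth Transmitters

Claude

*Autonomous unpublished manuscript*

*Abstract*–A Gaussian sample is sent in $n$ cycles over a Gaussian channel with limited mean power. The transmitter has no memory, is controlled through feedback, and sees the sample in fresh Gaussian noise of variance $\sigma_v^2$ in every cycle. Platonov optimized this system over linear modulators. We admit all modulators and show that the least mean square error $D_n$ satisfies $G-K\ln\ln(G+3)\le\sigma_v^2/D_n\le G$, where $\sigma_v^2/G$ is the known bound of the Gaussian CEO problem. This holds for every $n$ and every variance of the sample. The constant $K$ depends only on a positive lower bound for the channel signal-to-noise ratio (SNR) and on the permitted probability of over-modulation. The construction adds a sawtooth to the linear characteristic and feeds back one offset per cycle. In no cycle does its mean power or its unconditional probability of over-modulation exceed that of the linear system. As in Platonov's formulation, the error is computed without the limiter. Beyond the threshold number of cycles, the gain over the linear system can approach the factor $n$ at high SNR.

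*Index Terms*— Feedback systems, analogue transmission, sawtooth modulation, threshold effect, CEO problem.

## I. INTRODUCTION

With ideal feedback, linear transmission of a Gaussian sample attains Shannon's bound [1]–[3]. Platonov [4] studied an adaptive feedback communication system (AFCS) in which internal noise and feedback noise, of total variance $\sigma_v^2$, act at the modulator input. His mean square error (MSE) $P_n$ follows Shannon's bound up to a threshold number of cycles $n^*$, and then decreases like $1/(n-n^*)$. In [4] and in the later work [5], $P_n$ is the lower boundary of the MSE for modulators that are linear below saturation.

This paper finds the boundary for arbitrary modulators. Let $\sigma^2$ be the ratio of the variance of the sample to $\sigma_v^2$, let $S$ be the channel SNR, and let $G$ be the unique positive root of

$$G=\sigma^{-2}+n\left(1-\frac{(\sigma^2G)^{1/n}}{1+S}\right).\tag{1}$$

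For $S$ bounded away from zero, we prove that the greatest value of $\sigma_v^2/\mathrm{MSE}$ is $G-O(\ln\ln(G+3))$, uniformly in $n$, $\sigma$ and $S$.

The linear system spends its first $n^*$ cycles on the leading digits of the sample, and these cycles contribute almost nothing to averaging the input noise. Our system first learns the sample modulo a short period. It then sends the leading digits and the noisy remainder together.

The value $1/G$ is known. It is the least distortion in the quadratic Gaussian CEO problem with $n$ identical observers and sum rate $\frac n2\ln(1+S)$ [6]–[8]; interaction between observers was considered in [9]. There it is attained by coding over arbitrarily long blocks of samples. We claim no novelty for the converse, and include a short proof for our model based on the van Trees inequality [10] (compare [11]). The new result is that, with feedback, a *single* sample and scalar modulators come this close to the bound.

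For a single parameter and noiseless bit links, Cai and Wei [12] found the risk up to constant factors. They used periodic functions and a division into localization and refinement. Kipnis and Duchi [13] found the sharp constant for one-bit messages and a fixed prior, and [14] gives order-optimal results for general tails. To our knowledge, even the leading constant for the present model was not determined in earlier publications when $n^*$ is proportional to $n$.

Several ingredients are borrowed. Sawtooth maps for correlated observations appear in [15], [16]. Our first cycle is a form of Tomlinson precoding [17], and the division of power between two layers is Cover's superposition [18]. Comparison with a coupled system without modulo operations follows Ben-Yishai and Shayevitz [19], whose transmitter knows its message exactly.

Section II describes the model and the linear algorithm. Section III states the theorem and proves the converse. Section IV constructs the sawtooth system, and Section V compares it with the linear one. Section VI lists the remaining questions. Abnormal errors are bounded in Appendix A.

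## II. FORMAL DESCRIPTION OF THE SYSTEM

Assume $\sigma_v>0$, subtract the known mean of the sample, and scale both noises to unit variance. The sample $x\sim N(0,\sigma^2)$, the input noises $v_k\sim N(0,1)$ and the channel noises $\xi_k\sim N(0,1)$ are independent. In cycle $k$ the base station (BS) receives

$$y_k=u_k+\xi_k,\qquad u_k=g_k(x+v_k,\,y_1^{k-1}),\qquad \frac1n\sum_{k=1}^nEu_k^2\le S.\tag{2}$$

After $n$ cycles it forms an estimate $\hat x(y_1^n)$. Let $D_n$ be the infimum of $E(x-\hat x)^2$ over all measurable $g_k$ and $\hat x$. Our $S$ is $Q^2$ in [4]. Put

$$C=\tfrac12\ln(1+S),\qquad n^*=\frac{\ln\sigma}{C},\qquad J=nC-\ln\sigma=(n-n^*)C.$$

Fix $\mu\in(0,1)$ and define $\alpha$ by $\Pr(|N(0,1)|>\alpha)=\mu$. In these units the saturation level of [4] is $\alpha\sqrt S$.

*Definition:* a system is *fitted* if, for every $k$,

$$u_k=g_k(e_k),\quad e_k=x+v_k-B_k,\qquad Eu_k^2\le S,\qquad \Pr(|u_k|>\alpha\sqrt S)\le\mu,\tag{3}$$

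where the characteristics $g_k$ are fixed in advance and the offset $B_k=B_k(y_1^{k-1})$ is the only control. Let $D_n^{\rm fit}$ be the infimum of the MSE over fitted systems.

*Remark:* Gaussian errors in delivering $B_k$ can be included in $v_k$, as in [4]. The probability in (3) is unconditional, whereas [4] conditions on past observations; for the linear system the two agree. A limiter at the level $\alpha\sqrt S$ changes the output of a fitted system with probability at most $n\mu$.

The *linear algorithm* with SNR $s$ and nominal initial variance $p_0$ uses the current estimate as the offset, emits $a_ke_k$, and adds $\ell_ky_k$ to the estimate. Its coefficients are

$$a_k=\sqrt{\frac{s}{1+p_{k-1}}},\qquad \ell_k=\frac{a_kp_{k-1}}{1+s},\qquad p_k=p_{k-1}-(1+s)\ell_k^2.\tag{4}$$

If the initial error is $N(0,p_0)$, each signal is $N(0,s)$ and the $k$-th error is $N(0,p_k)$. For $s=S$ and $p_0=\sigma^2$, this is algorithm (24)–(27) of [4], and $p_n=P_n$. Hence $D_n\le D_n^{\rm fit}\le P_n$.

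Write $q=1/(1+s)$. Then $p_k=p_{k-1}(1+qp_{k-1})/(1+p_{k-1})$ lies between $qp_{k-1}$ and $qp_{k-1}+1-q$, so

$$q^kp_0\le p_k\le q^kp_0+1.\tag{5}$$

With $t_k=p_{k-1}/p_k-1\ge0$, the recursion can also be written as

$$p_k^{-1}-p_{k-1}^{-1}+qt_k=1-q.\tag{6}$$

Moreover,

$$t_k-\ln(1+t_k)\le\frac{t_k^2}{1+t_k}=(p_k^{-1}-p_{k-1}^{-1})(p_{k-1}-p_k)\le p_{k-1}-p_k.$$

Summing (6) therefore gives

$$p_k^{-1}+q\ln(p_0/p_k)\ge p_0^{-1}+k(1-q)-qp_0.\tag{7}$$

## III. FULL OPTIMIZATION OVER ARBITRARY MODULATORS

### A. Formulation of the result

**Theorem.** *For every $S_0>0$ and $\mu\in(0,1)$ there is a constant $K$ such that, for all $S\ge S_0$, $n\ge1$ and $\sigma>0$,*

$$G-K\ln\ln(G+3)\ \le\ \frac1{D_n^{\rm fit}}\ \le\ \frac1{D_n}\ \le\ G.\tag{8}$$

*The left inequality is achieved by a system in which each characteristic is a linear function plus at most one sawtooth.*

Below, $K$ denotes constants that depend only on $S_0,\mu$ and may change from line to line.

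### B. Lower boundary of the MSE

Consider a system (2) with finite MSE $D$. Put $\hat v_k=E(v_k\mid x,y_1^k)$ and $F_k=E\hat v_k^2$. Later outputs depend only on $(x,y_1^k)$ and on later noises, so $\hat v_k=E(v_k\mid x,y_1^n)$. Also $E(\hat v_k\mid x,y_1^{k-1})=0$. Thus $x,\hat v_1,\dots,\hat v_n$ are orthogonal.

The Gaussian variable $\Theta=x/\sigma^2-\sum_kv_k$ is uncorrelated with all $x+v_k$ and $\xi_k$. It is therefore independent of $\hat x$, and

$$1=E[(x-\hat x)\Theta]=E\Big[(x-\hat x)\Big(x/\sigma^2-\sum_k\hat v_k\Big)\Big].$$

By the Cauchy–Schwarz inequality,

$$1/D\le\sigma^{-2}+n\bar F,\qquad \bar F=\frac1n\sum_kF_k.\tag{9}$$

Next,

$$I(x;y_k\mid y_1^{k-1})+I(v_k;y_k\mid x,y_1^{k-1})\le\tfrac12\ln(1+Eu_k^2).$$

The second term is at least $-\frac12\ln(1-F_k)$, since $E(v_k-\hat v_k)^2=1-F_k$. The first terms sum to $I(x;y_1^n)\ge\frac12\ln(\sigma^2/D)$. Jensen's inequality now gives

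$$\tfrac12\ln(\sigma^2/D)-\tfrac n2\ln(1-\bar F)\le nC.\tag{10}$$

By (9) and (10), $1/D$ is at most the right side of (1) evaluated at $1/D$. That side is decreasing in its argument, so $1/D\le G$.

### C. Two auxiliary facts

Let $\tau(X)$ be the least $t\ge0$ such that $E\cosh(\theta X)\le e^{\theta^2t^2/2}$ for all real $\theta$. This is the usual sub-Gaussian norm of $X$ multiplied by an independent random sign. We use its elementary properties:

- $\tau$ satisfies the triangle inequality, and $\tau(c)\le|c|$ for a constant $c$.
- If $|X|\le|Y|$, then $\tau(X)\le\tau(Y)$.
- If $Z$ is zero-mean Gaussian and independent of $X$, then $\tau(X+Z)^2\le\tau(X)^2+EZ^2$.
- $EX^2\le\tau(X)^2$, $\|X\|_4\le K\tau(X)$, and $\Pr(|X|\ge t)\le2e^{-t^2/(2\tau(X)^2)}$.

The second fact allows us to check (3) for signals that are not Gaussian.

**Lemma.** *There is $\lambda=\lambda(\mu)\in(0,1)$ with the following property. If $0\le t\le1$, $Z\sim N(0,1-t)$, $Y$ is independent of $Z$, and $EY^2\le\lambda t$, then $\Pr(|Y+Z|>\alpha)\le\mu-\lambda t$.*

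*Proof.* The probability $\Pr(|Z|>\alpha)$ is decreasing in $t$ and has a negative derivative at $t=0$. So it is at most $\mu-c_1t$ on $[0,1]$, for some $c_1>0$.

The function $y\mapsto\Pr(|y+Z|>\alpha)$ is even, and its second derivative on $|y|\le\alpha/2$ is bounded uniformly in $t$. Hence it is at most $\Pr(|Z|>\alpha)+c_2y^2$ there. The same bound holds for all $y$ if $c_2\ge4/\alpha^2$. Take $\lambda\le c_1/(1+c_2)$. ∎

In particular, the case $t=1$ shows that any signal of power at most $\lambda S$ satisfies both inequalities in (3).

## IV. CONSTRUCTION AND WORK OF THE SAWTOOTH AFCS

Since $t^{1/n}\ge1+(\ln t)/n$, equation (1) gives

$$G+\frac{\ln(\sigma^2G)}{1+S}\le\sigma^{-2}+\frac{nS}{1+S}.$$

Comparing this with (7) and using $1/P_n\le G$, we obtain

$$G-1/P_n\le\sigma^2/(1+S).\tag{11}$$

So the linear system proves the theorem when $\sigma\le e^C$. The theorem is trivial for bounded $G$. We may therefore assume $\sigma>e^C$ and $G\ge G_0$, where the large constant $G_0(S_0,\mu)$ is chosen last.

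Put $q_0=e^{-2J/n}$ and $H(t,J)=t(1-e^{-2J/t})$. Equation (1) reads $G=\sigma^{-2}+n(1-q_0G^{1/n})$. It implies

$$G+q_0\ln G\le1+H(n,J),\tag{12}$$

$$G-1\le\min(n,2J),\qquad \min(n,J)\le2G.\tag{13}$$

The last inequality needs no assumption on $G$. It is clear if $J\le\max(0,\ln G)$, and otherwise it follows from $G\ge n(1-e^{-J/n})$.

The period is $\Delta=\sqrt{K_2\ln G}$, with $K_2$ fixed in Sect. IV.D. Let $\langle e\rangle$ be the multiple of $\Delta$ nearest to $e$, with ties rounded up. The sawtooth is $\{e\}=e-\langle e\rangle$. Congruences are modulo $\Delta$. Note that $|\{e\}|\le|e'|$ whenever $e'\equiv e$.

### A. First stage: acquisition of the phase

This stage uses power $S_1=\lambda S$, so it is fitted. In the first cycle take $B_1=0$ and

$$g_1(e)=be+a\{(1-b/a)e\},\tag{14}$$

where $a=\min(1,\sqrt{S_1}/\Delta)$ and $b=\sqrt{S_1}/(2(\sigma+1))$. This characteristic satisfies $|g_1(e)-be|\le a\Delta/2$ and $g_1(e)/a\equiv e$. Hence $\tau(u_1)\le\sqrt{S_1}$. The estimates $x^\circ=y_1/b$ and $\phi_0=y_1/a$ satisfy

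$$\tau(x-x^\circ)\le1+\frac{a\Delta/2+1}{b}\le K\Delta\sigma e^{-C},\qquad \tau(\{x-\phi_0\})\le\frac2a.$$

Put $C_1=\frac12\ln(1+S_1)$ and use $L=\lceil\ln(1/a)/C_1\rceil$ further cycles. Define $\tau_0=2/a$ and $\tau_j=e^{-C_1}\tau_{j-1}+2$. Suppose $\tau(\{x-\phi_{j-1}\})\le\tau_{j-1}$, and write $t=\tau_{j-1}+1$. With offset $\phi_{j-1}$, the transmitter emits $\sqrt{S_1}\,w/t$, where $w=\{x+v-\phi_{j-1}\}$ has $\tau(w)\le t$. The BS sets

$$\phi_j=\phi_{j-1}+\frac{t\sqrt{S_1}}{1+S_1}\,y,\qquad\text{so that}\qquad x-\phi_j\equiv\frac{w-t\sqrt{S_1}\,\xi}{1+S_1}-v.$$

It follows that $\tau(\{x-\phi_j\})\le te^{-C_1}+1\le\tau_j$. At the end, $\tau_L\le2+2/(1-e^{-C_1})\le K$.

If $a=1$, then $L=0$. Otherwise $C_1L\le\ln(\Delta/\sqrt{S_1})+C_1\le\ln\Delta+K$. Since $C\le C_1/\lambda$,

$$L+CL\le K\ln\Delta.\tag{15}$$

Let $\phi$ be the point congruent to $\phi_L$ that is nearest to $x^\circ$. Write

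$$x=\phi+z+f,\qquad z=\langle x-\phi\rangle,\qquad f=\{x-\phi\}.$$

Then $|z|\le|x-x^\circ|+\Delta$. Consequently there are constants $p_0,K_1\ge1$, independent of $K_2$, such that

$$2\tau(f)^2\le\lambda p_0,\qquad 2\tau(z)^2\le\lambda V_0,\qquad V_0:=K_1\Delta^2\sigma^2e^{-2C}.\tag{16}$$

*Intermediate conclusion:* after $O(\ln\Delta)$ cycles, the unknown part of the sample is a lattice point $z$ plus a remainder $f$ of the order of the input noise.

### B. Division of cycles and power

The second and third stages have $N$ and $T$ cycles. With an integer constant $T_0\ge1$ fixed below, put

$$n'=n-1-L-T_0,\quad \tilde N=\Big(\frac1{n'}+\frac1{J^2}\Big)^{-1},\quad N=\lfloor\tilde N\rfloor,\quad T=T_0+n'-N.\tag{17}$$

The total number of cycles is $1+L+N+T=n$. By (13) and (15), $1\le N\le\min(n,J^2)\le4G^2$. Also $T-T_0\ge n'N/J^2\ge(N/J)^2$.

The second stage has nominal power $S'=S(1-G^{-2})$, of which $s$ is given to the remainder $f$. Define

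$$e^{2J'}=\frac{(1+S')^Ne^{2CT}}{V_0},\qquad s=\min(S',e^{2J'/N}-1),\tag{18}$$

$$\rho=\sqrt{\frac{1+s}{1+S'}},\qquad V_k=\rho^{2k}V_0.$$

Then $V_N\le e^{2CT}$, with equality if $s<S'$. Substitution of $V_0$ gives

$$0\le J-J'=CL+\tfrac12\ln(K_1\Delta^2)+\tfrac N2\ln\frac{1+S}{1+S'}\le K\ln\Delta.\tag{19}$$

In particular $J'\ge J/2$ for large $G_0$, and $s>0$.

### C. Second stage: two layers in each pulse

Number the cycles of this stage $k=1,\dots,N$. Take $a_k,\ell_k,p_k$ from (4), with the present $s$ and $p_0$. Starting from $\gamma_0=0$, define

$$c_k=\sqrt{\frac{S'-s}{V_{k-1}}},\quad h_k=\frac{c_kV_{k-1}}{1+S'},\quad b_k=c_k+a_k\gamma_{k-1},\quad \gamma_k=\gamma_{k-1}+\ell_kc_k.\tag{20}$$

All these coefficients are deterministic. The BS starts from $\hat z_0=r_0=\hat f_0=0$ and computes

$$\hat z_k=\hat z_{k-1}+h_ky_k,\quad r_k=r_{k-1}+\ell_k(y_k+c_k\hat z_{k-1}),\quad \hat f_k=r_k-\gamma_k\hat z_k.\tag{21}$$

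The characteristic and the offset are

$$g_k(e)=b_k\langle e\rangle+a_k\{e\},\qquad B_k=\phi+\langle\hat z_{k-1}\rangle+\{d_k\},\tag{22}$$

$$d_k=\hat f_{k-1}+\frac{b_k}{a_k}\{\hat z_{k-1}\}.$$

The last term will cancel the error of rounding $\hat z_{k-1}$. This is why one offset can control both layers.

We need two bounds on the coefficients. The numbers $\delta_k=\gamma_k\sqrt{V_k}$ satisfy

$$\delta_k=\rho\delta_{k-1}+\sqrt{(1-\rho^2)(p_{k-1}-p_k)}.$$

The Cauchy–Schwarz inequality with weights $\rho$ and $1-\rho$ gives $\delta_k^2\le\rho\delta_{k-1}^2+2(p_{k-1}-p_k)$. By summation,

$$\delta_k^2+(1-\rho)\sum_{i<k}\delta_i^2\le2p_0.\tag{23}$$

If $s=S'$, then $b_k=0$. Otherwise $s\ge2J'/N\ge J/N$ and $V_{k-1}\ge e^{2CT}$, so

$$\frac{b_k}{a_k}\le e^{-CT}\Big(\sqrt{(1+p_0)SN/J}+\sqrt{2p_0}\Big)\le Ke^{-C(T_0-1)}e^{-C(N/J)^2}\big(1+\sqrt{N/J}\big).$$

The product of the last two factors is bounded in terms of $S_0$. We fix $T_0$ so large that

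$$0\le b_k\le a_k/2.\tag{24}$$

Introduce the errors $\varepsilon_k=z-\hat z_k$ and $\eta_k=f-r_k+\gamma_kz$. By (21),

$$\varepsilon_k=\varepsilon_{k-1}-h_ky_k,\quad \eta_k=\eta_{k-1}-\ell_k(y_k-c_k\varepsilon_{k-1}),\quad f-\hat f_k=\eta_k-\gamma_k\varepsilon_k.$$

*Definition:* the *reference system* has the same sample, noises and rules as the actual system, except that in the second stage it emits

$$\bar u_k=c_k\varepsilon_{k-1}+a_k(\eta_{k-1}+v_k)=b_k\varepsilon_{k-1}+a_k(f-\hat f_{k-1}+v_k).\tag{25}$$

In the reference system, with $w_k=a_k(\eta_{k-1}+v_k)+\xi_k$,

$$\eta_k=\eta_{k-1}-\ell_kw_k,\qquad \varepsilon_k=\rho^2\varepsilon_{k-1}-h_kw_k.$$

First run these linear recursions from independent Gaussian values $z\sim N(0,V_0)$ and $f\sim N(0,p_0)$. Suppose $\varepsilon_{k-1},\eta_{k-1}$ are independent, with variances $V_{k-1},p_{k-1}$. Then $E\bar u_k^2=S'$, and $w_k$ has variance $1+s$ and is independent of $\varepsilon_{k-1}$. The variable $\eta_k$ has variance $p_k$ and is uncorrelated with both $w_k$ and $\varepsilon_{k-1}$, so it is independent of $\varepsilon_k$. Finally, $E\varepsilon_k^2=\rho^4V_{k-1}+h_k^2(1+s)=V_k$. This completes an induction on $k$.

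For the true $z$ and $f$, each of $\varepsilon_k,\eta_k,\bar u_k$ has the form $\beta_1z+\beta_2f+Z$ with the same coefficients. Here $Z$ is Gaussian and independent of $(z,f)$. Whatever the dependence between $z$ and $f$, (16) gives

$$\tau(\beta_1z+\beta_2f)^2\le\lambda(\beta_1^2V_0+\beta_2^2p_0).$$

The Lemma applies to $\bar u_k/\sqrt S$ with some $t\ge G^{-2}$. Thus, in the reference system,

$$\tau(\varepsilon_k)^2\le V_k,\quad \tau(\eta_k)^2\le p_k,\quad E\bar u_k^2\le S',\quad \Pr(|\bar u_k|>\alpha\sqrt S)\le\mu-\lambda G^{-2}.\tag{26}$$

### D. Third stage and final estimate

Run the linear algorithm with SNR $S$ for $T$ cycles. Start from the estimate $\phi+\hat z_N$, whose error is $X=\varepsilon_N+f$, and use the nominal variance $W=4(1+p_0)e^{2CT}/\lambda$. By (5), the resulting estimate $x'$ satisfies

$$x-x'=\beta X+Z,\qquad \beta^2W+EZ^2\le e^{-2CT}W+1\le K,\tag{27}$$

with $Z$ Gaussian and independent of $X$. In the reference system $\tau(X)^2\le\lambda W/2$, and so $\tau(x-x')\le K$.

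The output of the system is

$$\hat x=\phi+z'+\{r_N-\gamma_Nz'\},\qquad z'=\langle x'-\phi\rangle.\tag{28}$$

Let $\Omega$ be the event that the following variables of the reference system are all less than $\Delta/4$ in absolute value:

$$f,\quad \eta_N,\quad x-x',\quad \hat f_{k-1},\quad f-\hat f_{k-1}+v_k\qquad(1\le k\le N).$$

By (16), (23), (26) and (27), each has $\tau\le K$, with $K$ independent of $K_2$. There are at most $8G^2+3$ of them. We fix $K_2$ so large that $\Pr(\Omega^c)\le G^{-16}$.

On $\Omega$ the two systems coincide. Suppose they agree before cycle $k$ of the second stage. By (24), $|d_k|<\Delta/2$ and $|f+v_k-d_k|<\Delta/2$. Hence $\langle e_k\rangle=z-\langle\hat z_{k-1}\rangle$ and $\{e_k\}=f+v_k-d_k$, which gives

$$u_k=b_k(z-\langle\hat z_{k-1}\rangle)+a_k(f-\hat f_{k-1}+v_k)-b_k\{\hat z_{k-1}\}=\bar u_k.$$

The third stages then agree as well. On $\Omega$ we also have $z'=z$ and $|r_N-\gamma_Nz|=|f-\eta_N|<\Delta/2$. Therefore $x-\hat x=\eta_N$.

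Appendix A shows that, in the actual system,

$$E(u_k^2;\Omega^c)\le SG^{-3},\quad E(X^2;\Omega^c)\le WG^{-3},\quad E((x-\hat x)^2;\Omega^c)\le G^{-3},\tag{29}$$

where $u_k$ is any signal of the second stage.

By (26) and (29), these signals have power at most $S'+SG^{-3}\le S$. Their probability of over-modulation is at most $\mu-\lambda G^{-2}+G^{-16}\le\mu$.

Also $EX^2\le\lambda W$ for large $G_0$. Each signal of the third stage is $\beta'X+Z'$, with $Z'$ Gaussian and independent of $X$, and $\beta'^2W+EZ'^2=S$. By the Lemma, it too satisfies (3).

*Intermediate conclusion:* the system is fitted, and its MSE is at most $p_N+G^{-3}$.

### E. Accuracy of the system

Put $\Lambda=\min(1/p_N,G)$. Then $1/D_n^{\rm fit}\ge(1/\Lambda+G^{-3})^{-1}\ge\Lambda-1$. It remains to prove $G-\Lambda\le K\ln\Delta$, and we may assume $\Lambda=1/p_N<G$. With $q=1/(1+s)$, inequalities (7) and (12) give

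$$G-\Lambda\le K+\big[H(n,J)-N(1-q)\big]+(q-q_0)\ln G.\tag{30}$$

*Case $s<S'$.* Here $N(1-q)=H(N,J')$. For positive arguments, $0\le\partial_JH\le2$ and $0\le\partial_tH\le\min(1,2J^2/t^2)$. Integrating in $t$ over $[N,\tilde N]$, $[\tilde N,n']$ and $[n',n]$, we get

$$H(n,J)-H(N,J')\le1+2+(n-n')+2(J-J').$$

Further, $q-q_0\le e^{-2J'/n}-e^{-2J/n}\le2(J-J')/n$, and $\ln G\le n$ by (13). By (15) and (19), the right side of (30) is at most $K\ln\Delta$.

*Case $s=S'$.* Here $2J\ge2J'\ge N\ln(1+S')$, so $\tilde N\le KJ$. For large $G_0$ it follows that $n'-\tilde N=\tilde N^2/(J^2-\tilde N)\le K$, and hence $n-N\le K\ln\Delta$. Also $q\le(1+S)^{-1}+G^{-2}\le q_0+G^{-2}$. The bracket in (30) is thus at most $n-N+4$, and the last term is at most $1$.

Since $\ln\Delta\le K\ln\ln G$, the theorem is proved. ∎

## V. EFFICIENCY IN COMPARISON WITH THE LINEAR AFCS

### A. Fixed SNR

Fix $S$ and $\mu$. Let $\sigma\ge1$ and $m=n-n^*\to\infty$, so that $q_0=(1+S)^{-m/n}$. By (13), $G$ is of order $m$, and $n(G^{1/n}-1)=\ln m+O(1)$. Substituting into (1) and (8) gives

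$$\frac1{D_n}=n(1-q_0)-q_0\ln m+O(\ln\ln m),\tag{31}$$

uniformly in $n^*\ge0$. The same expansion holds for $D_n^{\rm fit}$.

For the linear system, (5) gives $1\le P_{\lfloor n^*\rfloor}\le2+S$. Applying (6) and (7) from that cycle onward yields $1/P_n=mS/(1+S)+O(\ln m)$. So if $m/n\to\theta$,

$$\frac{P_n}{D_n^{\rm fit}}\ \longrightarrow\ \frac{1+S}{S}\cdot\frac{1-(1+S)^{-\theta}}{\theta}.\tag{32}$$

At $\theta=0$ the limit is $(1+1/S)\ln(1+S)$. By strict concavity of $1-(1+S)^{-\theta}$, the gain exceeds $1$ for every $\theta<1$.

Tab. 1. Limiting gain (32) in MSE

| $S$ | $\theta=0$ | $\theta=1/4$ | $\theta=1/2$ | $\theta=3/4$ |
|---|---|---|---|---|
| 10 | 2.64 | 1.98 | 1.54 | 1.22 |
| 100 | 4.66 | 2.77 | 1.82 | 1.30 |
| 1000 | 6.92 | 3.29 | 1.94 | 1.33 |

### B. Few cycles at high SNR

For fixed $n$ the remainder in (8) hides the gain, but characteristic (14) alone suffices. Fix $n$ and $\mu$, and let $\sigma\to\infty$ and $J\to\infty$. Then $S\to\infty$ and $J=O(\ln S)$.

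Take $a=\Delta=J$, $x_0=0$ and $t_0=\sigma$. In cycle $k$ use (14) with $B_k=x_{k-1}$ and $b=\sqrt{S_1}/(2(t_{k-1}+1))$. Set $x_k=B_k+y_k/b$ and $\phi_k=B_k+y_k/a$. As in Sect. IV.A, the power is at most $S_1$ once $J^2\le\sqrt{S_1}$, and

$$\tau(x-x_k)\le t_k:=1+\frac{J^2+2}{\sqrt{S_1}}(t_{k-1}+1),\qquad \phi_k\equiv x+v_k+\xi_k/a.$$

Since $\sigma S^{-n/2}=O(e^{-J})$, we have $t_n=O(1)$. The estimate $\hat x=x_n+\frac1n\sum_k\{\phi_k-x_n\}$ has the error

$$\hat x-x=\frac1n\sum_k\big(v_k+\xi_k/a-\langle w_k\rangle\big),\qquad w_k=x-x_n+v_k+\xi_k/a.$$

Here $\tau(w_k)=O(1)$ and $|\langle w_k\rangle|\le2|w_k|\,\mathbf 1(|w_k|\ge\Delta/2)$. Hence $E\langle w_k\rangle^2\to0$. Together with $G\le n+\sigma^{-2}$, this proves

$$D_n\to1/n,\qquad D_n^{\rm fit}\to1/n.\tag{33}$$

For comparison, let $n\ge2$ and $S\to\infty$, and let $n^*$ tend to a point of $(n-1,n)$. Then (33) applies, while (5) and (6) give $P_n\to1$. In the first cycle past the threshold, the sawtooth system therefore gains the factor $n$.

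### C. Systems below the threshold

Equation (1) implies $\sigma^{-2}<G\le e^{2J}$. Together with (5), this gives $1\le GP_n\le1+e^{2J}$. Well below the threshold, no modulator improves appreciably on the linear one.

*Summary:* for fixed $\mu$ and $S_0$,

$$G\,D_n^{\rm fit}\to1\quad\text{as }|J|\to\infty,\quad\text{uniformly in } n\ge1,\ \sigma\ge1,\ S\ge S_0.$$

To see this, pass to subsequences. The case $J\to-\infty$ has just been treated. If $J\to\infty$ and $n\to\infty$, use (8) and (13). If $J\to\infty$ with $n$ fixed, use (33) when $\sigma\to\infty$, and (11) when $\sigma$ is bounded.

## VI. CONCLUDING REMARKS

The threshold found in [4] persists for every memoryless transmitter. The accuracy beyond it depends on the modulator: sawtooth characteristics nearly attain the CEO bound, with no coding across samples and no control other than the offset.

Three questions remain. We do not know whether $\ln\ln(G+3)$ in (8) can be replaced by a constant, and we have not optimized $K$. The exact MSE for bounded $J$ is not determined. Finally, over-modulation is controlled only through its probability, and the MSE including the errors caused by a hard limiter is a separate problem.

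## REFERENCES

[1] P. Elias, "Channel capacity without coding," MIT Research Laboratory of Electronics, Quarterly Progress Report, 1956.

[2] J. P. M. Schalkwijk, T. Kailath, "A coding scheme for additive noise channels with feedback, I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[3] R. G. Gallager, B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," arXiv:0812.2709.

[4] A. Platonov, "Optimal feedback systems with analogue adaptive transmitters," arXiv:1008.1427.

[5] A. Platonov, "Particularities of analog FCS optimization," arXiv:1304.5670.

[6] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[7] V. Prabhakaran, D. Tse, K. Ramchandran, "Rate region of the quadratic Gaussian CEO problem," *Proc. IEEE ISIT*, 2004.

[8] J. Chen, X. Zhang, T. Berger, S. B. Wicker, "An upper bound on the sum-rate distortion function and its corresponding rate allocation schemes for the CEO problem," *IEEE J. Sel. Areas Commun.*, vol. 22, 2004.

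[9] V. Prabhakaran, K. Ramchandran, D. Tse, "On the role of interaction between sensors in the CEO problem," *Proc. Allerton Conf.*, 2004.

[10] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*, Wiley, 1968.

[11] L. P. Barnes, A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802.

[12] T. T. Cai, H. Wei, "Distributed Gaussian mean estimation under communication constraints: optimal rates and communication-efficient algorithms," arXiv:2001.08877.

[13] A. Kipnis, J. C. Duchi, "Mean estimation from one-bit measurements," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[14] I. Lau, J. Scarlett, "Order-optimal sequential 1-bit mean estimation in general tail regimes," arXiv:2604.07796.

[15] N. Wernersson, M. Skoglund, "Nonlinear coding and estimation for correlated data in wireless sensor networks," *IEEE Trans. Commun.*, vol. 57, 2009.

[16] Y. Kochman, R. Zamir, "Joint Wyner–Ziv/dirty-paper coding by modulo-lattice modulation," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

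[17] M. Tomlinson, "New automatic equaliser employing modulo arithmetic," *Electronics Letters*, vol. 7, 1971.

[18] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[19] A. Ben-Yishai, O. Shayevitz, "Interactive schemes for the AWGN channel with noisy feedback," arXiv:1509.03085.

## APPENDIX A

Outside $\Omega$, the modulator input may fall on a wrong tooth without the BS noticing. We prove (29) by showing that the normalized errors remain of polynomial size in $N$. All variables here belong to the actual system.

By (22), we always have $|B_k-\phi-\hat z_{k-1}|\le\Delta$. Since $|f|\le\Delta/2$, it follows that $|\langle e_k\rangle-\varepsilon_{k-1}|\le2\Delta+|v_k|$. Using (24) and $a_k\le\sqrt s$, we obtain

$$|u_k-b_k\varepsilon_{k-1}|\le\sqrt s\,(2\Delta+|v_k|).\tag{A.1}$$

Put $\zeta_k=\varepsilon_k/\sqrt{V_k}$. From (20), $h_k/\sqrt{V_k}=\sqrt{(1-\rho^2)/(1+s)}$. The recursion $\varepsilon_k=\varepsilon_{k-1}-h_k(u_k+\xi_k)$ and (A.1) give

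$$|\zeta_k|\le|\kappa_k|\,|\zeta_{k-1}|+2\Delta+|v_k|+|\xi_k|,\tag{A.2}$$

where

$$\kappa_k=\frac{1-h_kb_k}{\rho}=\rho-a_k\delta_{k-1}\sqrt{\frac{1-\rho^2}{1+s}}.$$

This is a difference of two nonnegative numbers. Since $t\le e^{t^2/2}$,

$$|\kappa_k|\le\max\big(1,\sqrt{1-\rho^2}\,\delta_{k-1}\big)\le\exp\big((1-\rho)\delta_{k-1}^2\big).$$

By (23), every product of consecutive $|\kappa_k|$ is at most $e^{2p_0}$. Also $\|\zeta_0\|_4\le K$ by (16). Iteration of (A.2) yields

$$\|\zeta_k\|_4\le KN\Delta,\qquad 0\le k\le N.\tag{A.3}$$

Now $b_k\sqrt{V_{k-1}}=\sqrt{S'-s}+a_k\delta_{k-1}\le K\sqrt S$. So (A.1) and (A.3) give $\|u_k\|_4\le KN\Delta\sqrt S$. Since $V_N\le W$ and $W\ge1$, we also have $\|X\|_4\le KN\Delta\sqrt W$. By (27), $\|x-x'\|_4\le KN\Delta$, and by (28), $|\hat x-x'|\le\Delta$.

Thus each of $u_k/\sqrt S$, $X/\sqrt W$ and $x-\hat x$ has $L^4$ norm at most $KN\Delta$. By the Cauchy–Schwarz inequality, its second moment on $\Omega^c$ is at most

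$$KN^2\Delta^2\Pr(\Omega^c)^{1/2}\le KG^{-4}\ln G\le G^{-3}$$

for large $G_0$. This proves (29). ∎
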